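\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage{natbib}
\usepackage{setspace}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Coalitional stability in finite games\\ and the continuum hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies finite games in mixed strategies when any coalition may deviate, any coalition may respond, and a deviation counts only if it ends at a stable profile. I show that the usual axioms of set theory (ZFC), if consistent, do not determine the answers of this theory. There is a finite game with rational payoffs that has a solution if and only if the continuum hypothesis holds, whether `solution' means stable set, farsighted stable set, or rational expectations farsighted stable set. Any $\Sigma^2_1$ sentence can take the place of the continuum hypothesis. In a second game, a transfinite form of backward induction yields a unique solution, but whether it contains a Pareto efficient profile is independent of ZFC. Finally, farsighted stable sets exist in every finite two-player game and can fail to exist with three players; with four, their existence can be equivalent to the continuum hypothesis. The constructions use exact ties among payoffs.
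\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

\begin{quote}
\noindent If it should turn out that our requirements concerning a solution\dots are, in any special case, unfulfillable,---this would certainly necessitate a fundamental change in the theory. \citep[section 4.6.3]{vnm1944}
\end{quote}

A theory of cooperation in strategic games has to say which deviations are credible. The standard answer is recursive: a deviation is credible if its result is not upset by another credible deviation. The best-known versions of this idea make the recursion terminate by restricting who may respond. In coalition-proof Nash equilibrium \citep{bpw1987} and in equilibrium binding agreements \citep{rv1997}, coalitions can only become smaller along a chain of deviations. Both papers present this as a limitation and leave its removal open.

\citet{ismail2023} takes up the problem. He traces it to \citet{vn1928} and to G\"odel, whose notes on conversations with von Neumann record that a reasonable statistical way of playing need not exist with more than two players. Ismail's cooperative equilibrium system (CES) lets players join outsiders, and it always exists. Its recursion terminates because each step passes to a game with fewer players or fewer nodes. He concludes by asking when cooperation is Pareto efficient.

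This paper asks what remains when coalitions can split, merge, and re-form in any order. The recursion then defines a stable set of strategy profiles, either myopic or farsighted \citep{greenberg1990,chwe1994}. Such sets are known not to exist in general. One could still hope for a theory that says which games have a solution, and what the solution is when it is unique. I show that neither hope can be met within ZFC, which I assume throughout to be consistent. All results concern finite games played in mixed strategies, and all the games I construct have rational payoffs.

The main result is that \emph{some finite game has a solution if and only if the continuum hypothesis (CH) holds}. In fact, every statement of the form `there are relations on the real numbers with a given first-order property' is equivalent to the existence of a solution in a game that can be computed from the statement (Theorem~\ref{thm:existence}). The same game works for myopic and for farsighted players, and for every notion of stability that lies between two extremes defined in section~\ref{sec:setup}.

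Weakening the solution so that it always exists, as \citet{roth1976} proposed, does not remove the difficulty. Theorem~\ref{thm:efficiency} gives games in which the credibility recursion, continued transfinitely, classifies every profile and so yields a unique solution. In one of them, whether that solution contains a Pareto efficient profile is independent of ZFC.

The last result concerns the number of players. A farsighted stable set exists in every two-player game, and there is a three-player game without one. For this concept the line thus falls where G\"odel's note draws it. With four players, existence can already be equivalent to CH (Theorem~\ref{thm:players}).

To my knowledge, these are the first results that make coalitional stability in a finite game depend on axioms about sets of real numbers. They have three limitations. The games have ties among payoffs, and I prove nothing about generic games. I do not know whether three players suffice for CH. And the results concern solutions of the stable set type, so they leave open Ismail's efficiency question for the CES itself.

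In section~\ref{sec:applications}, I apply the theorems to rational expectations, to solution concepts that always exist, and to computation.

\section{Informal discussion with an illustrative example}
\label{sec:informal}

\noindent\textbf{Short definition of the framework}: A mixed strategy profile is on the table. Any coalition may announce new strategies for its members, which produces a new profile. Any coalition may then do the same, whether or not it overlaps with the first. The game is played once no one wishes to make a further change.

\vspace{0.2cm}
\noindent\textbf{Interpretation of the framework}: As in \citet{ismail2023}, a coalition forms only if every member strictly gains, and its actions may affect outsiders. Unlike there, a coalition has no utility function of its own and does not bind its members in later rounds.

\vspace{0.2cm}
\noindent\textbf{Informal definition of the solution concept}: A profile $t$ \emph{farsightedly blocks} $s$ if a sequence of moves leads from $s$ to $t$ and everyone who moves strictly prefers $t$ to the profile he moves away from. A \emph{farsighted stable set} consists of exactly those profiles that none of its members blocks in this sense. The myopic version allows a single move.

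\subsection{Illustrative example}
\label{subsec:example}

Player 1 chooses $a\in\{0,1\}$, player 2 chooses $L$ or $R$, and player 3 chooses $L$, $R$, or \emph{quit}. Payoffs are as follows.
\[
\begin{array}{l|c}
\text{Pure profile} & \text{Payoffs}\\ \hline
\text{player 3 quits} & (0,0,1)\\
(a,L,L) & (1+a,0,1)\\
(1,R,R) & (0,1,1)\\
\text{any other} & (0,0,0)
\end{array}
\]
Suppose that $F$ is a farsighted stable set. I derive a contradiction in three steps.

\emph{Step A.} Nothing blocks a profile in which player 3 quits for sure: he has his maximal payoff and never moves, and while he quits no one can gain. These quit profiles belong to $F$, and every profile with $u_3<1$ is blocked by one of them. Two families remain. In $L(r,q)$, player 1 chooses $1$ with probability $r$, player 2 chooses $L$, and player 3 chooses $L$ with probability $q>0$ and otherwise quits. In $R(q)$, players 1 and 2 choose $1$ and $R$, and player 3 chooses $R$ with probability $q>0$ and otherwise quits. The payoffs are $(q(1+r),0,1)$ and $(0,q,1)$.

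\emph{Step B.} No $L(r,q)$ blocks $R(1)$, because player 2 would have to move and would receive zero. No quit profile and no $R(q)$ blocks it, because no one gains. Thus $R(1)\in F$. It blocks $L(1,1)$: player 2 switches to $R$ and player 3 follows. Thus $L(1,1)\notin F$.

\emph{Step C.} Consider $L(r,1)$ with $r<1$. No quit profile blocks it. Neither does any $R(q)$, because player 1 would have to move and would receive zero. On the way to some $L(r',q)$, player 2 never moves, so player 3 keeps payoff 1 and never moves. The only possible blockers in $F$ are therefore the profiles $L(r',1)$ with $r'>r$, and these do block $L(r,1)$.

Hence $W=\{r: L(r,1)\in F\}$ is a subset of $[0,1)$ such that
\begin{equation}
\label{eq:ladder}
\text{for all } r\in[0,1):\qquad r\in W \iff W \text{ contains no number greater than } r .
\end{equation}
There is no such set. By \eqref{eq:ladder}, $W$ is not empty. Any $r\in W$ is its maximum, and then \eqref{eq:ladder} puts $(1+r)/2$ in $W$ as well.

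\subsubsection{The significance of players who never move}

Two devices in this example recur below. Player 3 is a \emph{guard}: his option to quit removes all profiles outside a few prescribed families. Also, a player who receives zero at the end of a chain never moves along it, so his mixing probability is carried over exactly. This is how $R(1)$ removes one point from an interval. With more players, the same devices pass arbitrary sets of real numbers from one family of profiles to another.

\section{Related literature}
\label{sec:literature}

\subsection{Restricted deviations}

\citet{greenberg1989} shows that the coalition-proof equilibria of a finite game can be derived from a stable set of an abstract system with nested deviations. \citet{km1992} treat infinite strategy sets by dividing agreements into good, bad, and undetermined ones. The original recursion of \citet{bpw1987} has depth at most the number of players, and each step quantifies over finitely many real numbers. Whether a game with rational payoffs has a coalition-proof equilibrium in mixed strategies is therefore decidable by the method of \citet{tarski1951}. The results below show that this property is lost when the restriction is removed.

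\subsection{Unrestricted and farsighted deviations}

The moves used here are those of the coalitional contingent threat situation of \citet{greenberg1990}. Farsighted blocking is due to \citet{harsanyi1974} and \citet{chwe1994}. \citet{dx2007} use it to remove nesting from binding agreements, \citet{rv2015} develop it for characteristic function games, and \citet{dv2017} add consistent expectations and optimal moves.

Two-player strategic games are studied by \citet{kawasaki2015} and \citet{bn2021}. They relate farsighted stable sets to efficient, strictly individually rational profiles. The first case in my proof of Theorem~\ref{thm:players}(i) is in substance their argument. The rest of that proof handles games with no strictly individually rational profile.

\subsection{Logical and computational aspects}

For classical games with transferable utility, \citet{shapley1959} showed that stable sets can be very irregular, \citet{lucas1969} that they need not exist, and \citet{dp1994} raised the question of deciding their existence. An equivalence with CH is impossible in that model. Its stable sets are closed and hence coded by real numbers, and Shoenfield's absoluteness theorem \citep[chapter 25]{jech2003} implies that forcing cannot change whether one exists. Strategic games differ because those who do not move keep their strategies exactly, so that stable sets need not be closed.

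My proofs borrow three ideas. Stable sets of directed graphs can simulate propositional logic \citep{chvatal1973,bgw2012}. Mixing probabilities can serve as real variables, as in the universality theorems for Nash equilibrium \citep{datta2003,vv2016}. And CH has elementary combinatorial equivalents \citep{sierpinski1934}; \citet{bendavid2019} use such an equivalent in learning theory. The new step is to realize quantification over arbitrary sets of reals within finitely many payoffs, while controlling the deviations of all coalitions from all mixed profiles.

\section{The setup and the solution concept}
\label{sec:setup}

\noindent\textbf{Players and strategies:} A \emph{game} $\Gamma=(N,(A_i)_{i\in N},(u_i)_{i\in N})$ has finitely many players, each with a finite action set $A_i$. A \emph{profile} is an element of $S=\prod_i\Delta(A_i)$, and $u_i(s)$ denotes expected utility. A \emph{coalition} is a non-empty set $C\subseteq N$. It \emph{can move} from $s$ to $t$ if $s_i=t_i$ for all $i\notin C$. A profile is \emph{Pareto efficient} if no profile is at least as good for every player and better for some.

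\begin{definition}[Blocking]
A profile $t$ \emph{farsightedly blocks} $s$ if there are profiles $s=s^0,s^1,\dots,s^m=t$, with $m\ge1$, and coalitions $C_1,\dots,C_m$ such that each $C_k$ can move from $s^{k-1}$ to $s^k$ and $u_i(t)>u_i(s^{k-1})$ for all $i\in C_k$. If this is possible with $m=1$, then $t$ \emph{directly blocks} $s$.
\end{definition}

\begin{definition}[Solutions]
Consider sets $F\subseteq S$ such that no member of $F$ blocks a member (internal stability) and every non-member is blocked by a member (external stability). The meaning given to `blocks' in the two conditions yields four concepts.
\[
\begin{array}{l|c|c}
 & \text{Internal stability} & \text{External stability}\\ \hline
\text{stable set} & \text{direct} & \text{direct}\\
\text{farsighted stable set} & \text{farsighted} & \text{farsighted}\\
\text{weak solution} & \text{direct} & \text{farsighted}\\
\text{strong solution} & \text{farsighted} & \text{direct}
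\end{array}
\]
\end{definition}

\begin{remark}
Take any blocking relation that contains direct blocking and is contained in farsighted blocking. Every strong solution is stable for this relation, and every set that is stable for it is a weak solution. If all weak solutions of a game are strong, then all these concepts coincide in that game.
\end{remark}

The next definition records the two inferences on which all these concepts agree.

\begin{definition}[Settled games]
\label{def:settled}
Starting with no profile classified, apply the following rules in stages indexed by ordinals, until nothing changes.
\begin{enumerate}
\item \emph{Accept} $s$ if every profile that farsightedly blocks $s$ was rejected at an earlier stage.
\item \emph{Reject} $s$ if some profile that directly blocks $s$ was accepted at an earlier stage.
\end{enumerate}
The game is \emph{settled} if every profile is accepted or rejected.
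\end{definition}

\begin{lemma}
\label{lem:settled}
In a settled game, the accepted profiles form a strong solution, and there is no other weak solution.
\end{lemma}

For the proof, see the Appendix, section~\ref{app:settled}. I call this set \emph{the solution} of the game.

\vspace{0.2cm}
\noindent\textbf{Sentences:} Let $H=\{1,\frac12,\frac13,\dots\}$. A \emph{formula} is built from expressions
\[
p(x_1,\dots,x_n)\le0,\qquad x_j\in H,\qquad R(x_{j_1},\dots,x_{j_k}),
\]
where $p$ is a polynomial with integer coefficients and $R$ is a relation symbol, using $\neg$, $\wedge$, $\vee$, and quantifiers over $[0,1]$. A \emph{projective sentence} is a formula with no free variables and no relation symbols. A \emph{$\Sigma^2_1$ sentence} has the form $\exists R_1\dots\exists R_m\,\psi$, where $\psi$ is a formula with no free variables and $R_1,\dots,R_m$ range over all relations on $[0,1]$ of the given arities. Since $H$ is a copy of the natural numbers, these are, up to standard coding, the sentences of second-order arithmetic and the existential sentences of third-order arithmetic.

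\section{Stability under unrestricted deviations}
\label{sec:results}

\subsection{Existence}

\begin{theorem}[Existence]
\label{thm:existence}
From any $\Sigma^2_1$ sentence $\varphi$ one can compute a game $\Gamma_\varphi$, with rational payoffs and two actions per player, such that
\begin{enumerate}[(i)]
\item every weak solution of $\Gamma_\varphi$ is strong, and
\item $\Gamma_\varphi$ has a weak solution if and only if $\varphi$ is true.
\end{enumerate}
\end{theorem}

The proof is in the Appendix, sections~\ref{app:circuits}--\ref{app:existence}. Like all proofs in this paper, it is carried out in ZFC.

\begin{remark}
The class of sentences cannot be enlarged. A set of profiles is a relation on $[0,1]$, and a finite chain of profiles can be coded by one real number. For a game with rational payoffs, the existence of a solution of any of the four kinds is therefore itself a $\Sigma^2_1$ sentence.
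\end{remark}

\subsubsection{Informal description of the construction}

Each variable of $\varphi$ is the mixing probability of one player. Each subformula has a player of its own, who can raise his hand. Two guards remove every profile in which they stay in the game but it is not certain that one particular hand, and no other, is up. What remains is one cube of profiles for each subformula. Payoffs are arranged so that any solution meets that cube in exactly the points at which the subformula is true.

Blocking supplies negation, since a profile is stable when no stable profile blocks it. Letting the holder of a variable join the blocking coalition supplies an existential quantifier. A blocking cycle of even length leaves the solution free to choose an arbitrary set of points, which represents a relation $R$. A cycle of odd length rules out a solution unless the relations so chosen make the sentence true.

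\subsection{Efficiency}

\begin{theorem}[Efficiency]
\label{thm:efficiency}
From any projective sentence $\varphi$ one can compute a settled game, with rational payoffs and two actions per player, whose solution contains a Pareto efficient profile if and only if $\varphi$ is true.
\end{theorem}

The proof is in section~\ref{app:efficiency}. Here the solution makes no free choices. The two rules of Definition~\ref{def:settled} evaluate the sentence on their own.

\subsection{The number of players}

The number of players in Theorems~\ref{thm:existence} and~\ref{thm:efficiency} grows with the sentence. For the existence of farsighted stable sets, four suffice.

\begin{theorem}[Two, three, and four players]
\label{thm:players}
\leavevmode
\begin{enumerate}[(i)]
\item Every two-player game has a farsighted stable set.
\item Some three-player game has no farsighted stable set.
\item From any $\Sigma^2_1$ sentence $\varphi$ one can compute a four-player game with rational payoffs that has a farsighted stable set if and only if $\varphi$ is true.
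\end{enumerate}
\end{theorem}

Part (ii) was proved in section~\ref{subsec:example}. Parts (i) and (iii) are proved in sections~\ref{app:two} and~\ref{app:four}.

\section{A worked-out example}
\label{sec:CH}

CH says that $[0,1]$ has the least uncountable cardinality, $\aleph_1$. Following an idea of \citet{sierpinski1934}, consider the $\Sigma^2_1$ sentence stating that there is a relation $R(x,h,y)$ with two properties.
\begin{enumerate}[(a)]
\item For all $x$ and $h$, at most one $y$ satisfies $R(x,h,y)$.
\item For all $x$ and $y$, there is $h\in H$ such that $R(x,h,y)$ or $R(y,h,x)$.
\end{enumerate}
In words, every number keeps a countable list, and of any two numbers at least one lists the other.

If CH holds, well-order $[0,1]$ so that each number has countably many predecessors, and let each number list itself and its predecessors. Then (a) and (b) hold. If CH fails, suppose that $R$ satisfies (a) and (b), and take $B\subseteq[0,1]$ of cardinality $\aleph_1$. The members of $B$ list at most $\aleph_1$ numbers in total, so some $y$ is listed by none of them. By (b), $y$ lists all of $B$, which contradicts (a). The sentence is thus equivalent to CH.

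CH is independent of ZFC by the theorems of G\"odel and Cohen. So is the statement that every real number is constructible, which holds in G\"odel's constructible universe and fails after a Cohen real is added. The latter statement is projective \citep[chapters 13, 14, and 25]{jech2003}. The three theorems now give the following.

\begin{cor}[Independence]
\label{cor:independence}
Each of the following statements is independent of ZFC for some explicitly constructible game with rational payoffs.
\begin{enumerate}[(i)]
\item The game has a solution, in any of the four senses. This statement is equivalent to CH.
\item The game, which has four players, has a farsighted stable set. This statement is also equivalent to CH.
\item The solution of the game, which is provably settled, contains a Pareto efficient profile.
\end{enumerate}
\end{cor}

Forcing changes no fact of arithmetic. These questions would therefore remain open if all true statements of first-order arithmetic were added to ZFC, provided that the resulting theory is consistent.

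\section{Applications}
\label{sec:applications}

The corollaries in this section are proved in section~\ref{app:corollaries}.

\subsection{Rational expectations}

Farsighted blocking lets a coalition count on the continuation it likes best, and it does not ask whether the coalition has a better move. \citet{dv2017} address both objections. An \emph{expectation} with stationary set $F$ assigns to each $s\notin F$ a coalition $C(s)$ and a profile $f(s)$ to which $C(s)$ can move. Iterating $f$ from any $s$ must reach a profile $f^*(s)\in F$, where $f^*(s)=s$ on $F$. The set $F$ is a \emph{rational expectations farsighted stable set} if some such expectation satisfies three conditions.
\begin{itemize}
\item[(I)] No coalition can move from $s\in F$ to a profile $t$ such that all its members strictly prefer $f^*(t)$ to $s$.
\item[(E)] For $s\notin F$, all members of $C(s)$ strictly prefer $f^*(s)$ to $s$.
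\item[(M)] For $s\notin F$, $C(s)$ cannot move from $s$ to a profile $t$ such that all its members strictly prefer $f^*(t)$ to $f^*(s)$.
\end{itemize}

\begin{cor}
\label{cor:refs}
The game $\Gamma_\varphi$ constructed for Theorem~\ref{thm:existence} has a rational expectations farsighted stable set if and only if $\varphi$ is true.
\end{cor}

\subsection{Solutions that always exist}

Fix either blocking relation, and let $\mathcal U(F)$ be the set of profiles that no member of $F$ blocks. A \emph{subsolution} is a set $F$ with $F\subseteq\mathcal U(F)$ and $F=\mathcal U(\mathcal U(F))$. \citet{roth1976} proves that a subsolution, possibly empty, always exists.

\begin{cor}
\label{cor:roth}
For either blocking relation, the only subsolution of a settled game is its solution. Hence there is a game for which it is independent of ZFC whether some subsolution contains a Pareto efficient profile.
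\end{cor}

\subsection{Computing and describing solutions}

\begin{cor}
\label{cor:describe}
No algorithm decides whether a four-player game with rational payoffs has a farsighted stable set. Moreover, some game has strong solutions but no weak solution that is a Borel set.
\end{cor}

\section{Conclusions}

Restrictions on who may respond to a deviation are usually offered as simplifications. The results here show that something substantial is lost without them. If credibility is expressed by internal and external stability, and any coalition may move at any mixed profile, then ZFC decides neither the existence of a solution nor the efficiency of a unique solution in all finite games. A general theory that answers these questions has to give up one of those ingredients. Nested deviations are one way to do so, and the shrinking recursion of the CES is another.

Three questions remain. First, can the existence of a farsighted stable set be equivalent to CH with three players? Second, can independence persist on an open set of payoffs, or in games of perfect information? Third, does it extend to concepts not covered here, such as the largest consistent set of \citet{chwe1994} or solutions with history-dependent expectations?

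\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:settled}}
\label{app:settled}

First, no profile is both accepted and rejected. Otherwise choose such an $s$ for which the later of the two stages is least. Some $t$ that directly blocks $s$ was accepted before $s$ was rejected. This $t$ was also rejected before $s$ was accepted, which contradicts the choice of $s$.

In a settled game, then, no accepted profile farsightedly blocks an accepted profile, and every other profile is directly blocked by an accepted one. So the accepted profiles form a strong solution.

Let $F$ be a weak solution. A profile with no farsighted blocker in $F$ belongs to $F$, and a profile with a direct blocker in $F$ does not. By induction on stages, $F$ contains every accepted profile and no rejected profile. \qed

\subsection{From sentences to circuits}
\label{app:circuits}

Let $I=[0,1]^n$. For $V\subseteq I$ and $J\subseteq\{1,\dots,n\}$, let $c_J(V)$ be the set of points of $I$ that agree with some point of $V$ in all coordinates outside $J$.

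A \emph{circuit} is a finite set of \emph{gates} of two kinds. An \emph{atom} $\alpha$ carries a rational polynomial $g_\alpha$ that is affine in each variable and satisfies $|g_\alpha|<1$ on $I$. A \emph{NOR gate} $\sigma$ has a set of gates as \emph{inputs}; I write $\tau\to\sigma$ if $\tau$ is an input of $\sigma$. Each gate $\tau$ also carries a set $J_\tau\subseteq\{1,\dots,n\}$. This set is empty for atoms, and it is empty for other gates unless I say otherwise. A \emph{valuation} assigns a set $V_\tau\subseteq I$ to each gate so that
\[
V_\alpha=\{x\in I:g_\alpha(x)\le0\},\qquad
V_\sigma=I\setminus\bigcup_{\tau\to\sigma}c_{J_\tau}(V_\tau)
\]
for all atoms $\alpha$ and NOR gates $\sigma$.

A circuit is \emph{regular} if $\tau\to\sigma$ implies that $\tau\ne\sigma$, that $\sigma\not\to\tau$, and that $J_\tau\cap J_\sigma=\emptyset$. To \emph{regularize} a circuit, replace each link $\tau\to\sigma$ by $\tau\to\tau'\to\tau''\to\sigma$, using two new NOR gates for each link. The result is regular. Since $V_{\tau''}=c_{J_\tau}(V_\tau)$, its valuations correspond one-to-one to those of the original circuit.

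Given a sentence $\exists R_1\dots\exists R_m\,\psi$, I build for each subformula of $\psi$ a gate whose set consists of the points that satisfy it. Take $n$ large enough to supply auxiliary variables not used in $\psi$, among them $x_1$ and $x_2$.

\vspace{0.2cm}
\noindent\textbf{Connectives and quantifiers:} A NOR gate with one input gives negation. A conjunction is the NOR of the two negations, and a disjunction is the negation of a NOR. For $\exists x_j\,\theta$, attach to the gate of $\theta$ a chain of four NOR gates and give the second one $J=\{j\}$. The four sets are those of $\neg\theta$, $\theta$, $\neg\exists x_j\theta$, and $\exists x_j\theta$. Write $\forall$ as $\neg\exists\neg$.

\vspace{0.2cm}
\noindent\textbf{Polynomials:} An inequality that is affine in each variable is an atom after scaling, and an equation is a conjunction of two inequalities. Any polynomial inequality reduces to these by replacing repeated factors with existentially quantified copies of the variable.

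\vspace{0.2cm}
\noindent\textbf{The set $H$:} Build the gates of the formula
\begin{equation}
\label{eq:H}
x_1>0\ \wedge\ \Bigl(x_1=1\ \vee\ \exists x_2\bigl(x_2-x_1=x_1x_2\ \wedge\ \exists x_1(x_1=x_2\wedge\eta)\bigr)\Bigr),
\end{equation}
where $\eta$ stands for the gate of the whole formula \eqref{eq:H}. This creates a cycle. For $x_1>0$, the equation in \eqref{eq:H} says that $1/x_2=1/x_1-1$. So $V_\eta=\{x:x_1\in H\}$ satisfies the recursion.

No other set does. Membership is determined at points with $x_1=0$. If it is determined at all points with $x_1>1/k$, then it is determined at all points with $x_1>1/(k+1)$, because there the equation forces $x_2>1/k$. The case $k=1$ is vacuous. The expression $x_j\in H$ is now $\exists x_1(x_1=x_j\wedge\eta)$.

\vspace{0.2cm}
\noindent\textbf{Relations:} For a symbol $R$ of arity $k$, take NOR gates $\gamma_R$ and $\gamma'_R$, each the only input of the other. Then $V_{\gamma_R}$ can be any subset of $I$. Fix auxiliary variables $z_1,\dots,z_k$, and interpret $R$ as the projection of $V_{\gamma_R}$ on these coordinates. Every $k$-ary relation arises in this way. Quantifying all other variables existentially gives a gate for $R(z_1,\dots,z_k)$. The expression $R(x_{j_1},\dots,x_{j_k})$ is then
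\[
\exists z_1\dots\exists z_k\,\bigl(z_1=x_{j_1}\wedge\dots\wedge z_k=x_{j_k}\wedge R(z_1,\dots,z_k)\bigr).
\]

Each choice of the sets $V_{\gamma_R}$ extends to exactly one valuation of the circuit built so far. The gate of $\psi$ receives $I$ if the corresponding relations make $\psi$ true, and $\emptyset$ otherwise.

\subsection{From circuits to games}
\label{app:game}

Fix a regular circuit. For each atom $\alpha$, introduce a \emph{challenger} $\alpha^*$, with $J_{\alpha^*}=\emptyset$. Gates and challengers are called \emph{positions}. The players are
\begin{itemize}
\item $n$ \emph{registers}, each choosing $0$ or $1$;
\item one player for each position, named after it, choosing \emph{up} or \emph{down};
\item two \emph{guards}, each choosing \emph{stay} or \emph{quit}.
\end{itemize}
A pure profile \emph{selects} $\tau$ if both guards stay and $\tau$ is the only player who chooses up. With $a\in\{0,1\}^n$ denoting the registers' actions, payoffs are as follows.
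\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|c}
\text{Player} & \text{Payoff} & \text{Otherwise}\\ \hline
\text{guard} & 1 \text{ if both guards quit or some position is selected} & 0\\
\text{register } j & 1 \text{ if some } \tau \text{ with } j\in J_\tau \text{ is selected} & 0\\
\text{NOR gate } \sigma & 1 \text{ if } \sigma \text{ is selected, } 2 \text{ if an input of } \sigma \text{ is selected} & 0\\
\text{atom } \alpha & 1-g_\alpha(a) \text{ if } \alpha \text{ is selected, } 1 \text{ if } \alpha^* \text{ is selected} & 0\\
\text{challenger } \alpha^* & 1-g_\alpha(a) \text{ if } \alpha \text{ is selected} & 1
\end{array}
\]
All payoffs are non-negative.

A \emph{quit profile} is one in which both guards quit for sure. For $x\in I$, let $[\tau,x]$ be the profile that selects $\tau$ for sure and in which register $j$ chooses $1$ with probability $x_j$. The expectation of $g_\alpha(a)$ at this profile is $g_\alpha(x)$, because $g_\alpha$ is affine in each variable. Call all other profiles \emph{broken}.

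The guards receive less than 1 at a broken profile. Indeed, suppose they receive 1. The support of a profile is a product set, so both guards play the same pure action. If they stay, every pure profile in the support has exactly one player up. Then no position player mixes, and the profile is some $[\tau,x]$.

\begin{lemma}
\label{lem:blocking}
No profile farsightedly blocks a quit profile, and every broken profile is directly blocked by a quit profile. Moreover, with `blocker' meaning a farsighted blocker that is not broken:
\begin{enumerate}[(a)]
\item For a NOR gate $\sigma$, the blockers of $[\sigma,x]$ are the profiles $[\tau,y]$ such that $\tau\to\sigma$ and $y$ agrees with $x$ outside $J_\tau$. All of them block it directly.
\item If $g_\alpha(x)\le0$, then $[\alpha,x]$ has no blocker. Otherwise $[\alpha^*,x]$ blocks it directly.
\item If $g_\alpha(x)\ge0$, then $[\alpha^*,x]$ has no blocker. Otherwise $[\alpha,x]$ blocks it directly.
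\end{enumerate}
\end{lemma}

\begin{proof}
As long as both guards quit, they have their maximal payoff. So they never move along a chain that starts at a quit profile. The chain ends at a quit profile with the same payoffs, and its first move is not permitted. From a broken profile, the guards gain by quitting together.

Now let $t$ be a blocker of $[\sigma,x]$, where $\sigma$ is any position. I use two facts.
\begin{enumerate}
\item[(F1)] A player who receives zero at $t$ never moves.
\item[(F2)] Some player receives more at $t$ than at $[\sigma,x]$.
\end{enumerate}
If $t$ is a quit profile, it pays 1 to guards and challengers and zero to everyone else. By (F2), $\sigma$ is then an atom $\alpha$ with $g_\alpha(x)>0$.

Suppose that $t=[\tau,y]$. By (F1), $y$ agrees with $x$ outside $J_\tau$. If $\tau=\sigma$, the two profiles have the same payoffs, because payoffs depend on the registers only at atoms, where $J_\tau=\emptyset$. This contradicts (F2). So $\tau\ne\sigma$, and player $\sigma$ must move. There are three cases.
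\begin{itemize}
\item If $\sigma$ is a NOR gate, (F1) gives $\tau\to\sigma$.
\item If $\sigma$ is an atom $\alpha$, (F1) gives $t=[\alpha^*,x]$. This profile pays 1 to $\alpha$, the guards, and the challengers, and zero to everyone else. By (F2), $g_\alpha(x)>0$.
\item If $\sigma=\alpha^*$, this player is up until he first moves, so at that moment he receives 1. He must receive more at $t$. Hence $t=[\alpha,x]$ and $g_\alpha(x)<0$.
\end{itemize}

It remains to exhibit the direct moves. In (a), the coalition consists of $\tau$, $\sigma$, and the registers in $J_\tau$. By regularity, $\tau$ goes from zero to a positive payoff, $\sigma$ from 1 to 2, and each of these registers from 0 to 1. In (b) and (c), the coalition is $\{\alpha,\alpha^*\}$. Both members receive $1-g_\alpha(x)$ at $[\alpha,x]$ and 1 at $[\alpha^*,x]$.
\end{proof}

\begin{lemma}
\label{lem:correspondence}
The weak solutions of this game are the sets
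\[
F_V=\{\text{quit profiles}\}\cup\{[\tau,x]:\tau\text{ a gate},\ x\in V_\tau\}\cup\{[\alpha^*,x]:g_\alpha(x)\ge0\},
\]
where $V$ is a valuation. Each of them is a strong solution.
\end{lemma}

\begin{proof}
Let $F$ be a weak solution. By Lemma~\ref{lem:blocking}, it contains all quit profiles and no broken profile. By (b) and (c), $[\alpha,x]\in F$ exactly when $g_\alpha(x)\le0$, and $[\alpha^*,x]\in F$ exactly when $g_\alpha(x)\ge0$. For a NOR gate, $[\sigma,x]\in F$ exactly when none of the profiles in (a) is in $F$. So the sets $V_\tau=\{x:[\tau,x]\in F\}$ form a valuation, and $F=F_V$.

Conversely, let $V$ be a valuation. By Lemma~\ref{lem:blocking}, no member of $F_V$ has a farsighted blocker in $F_V$, and every non-member has a direct blocker in $F_V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:existence}}
\label{app:existence}

Let $\varphi=\exists R_1\dots\exists R_m\,\psi$. To the circuit of section~\ref{app:circuits}, add a NOR gate $\omega$ whose inputs are $\omega$ itself and the gate of $\psi$. Its equation is $V_\omega=I\setminus(V_\omega\cup V_\psi)$. If $V_\psi=I$, then $V_\omega=\emptyset$ solves it. If $V_\psi=\emptyset$, it has no solution. So the circuit has a valuation if and only if $\varphi$ is true. Regularize it, and let $\Gamma_\varphi$ be its game. Lemma~\ref{lem:correspondence} gives both claims, and every step of the construction is effective. \qed

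\subsection{Proof of Theorem~\ref{thm:efficiency}}
\label{app:efficiency}

Take the circuit of section~\ref{app:circuits} for the projective sentence $\varphi$. Add a gate $\kappa$ for $\neg\varphi$ and two NOR gates $\pi_1$ and $\pi_2$, each with input $\kappa$. Regularize, and write $\kappa\to\rho'_k\to\rho_k\to\pi_k$ for the resulting links, $k=1,2$. There is exactly one valuation. In it, $V_{\pi_k}=I$ if $\varphi$ is true and $V_{\pi_k}=\emptyset$ otherwise.

Form the game of section~\ref{app:game} with one change. When $\pi_k$ is selected, the guards receive 1, players $\pi_k$ and $\rho_k$ receive 0, and everyone else receives 3.

\vspace{0.2cm}
\noindent\textbf{Lemmas~\ref{lem:blocking} and~\ref{lem:correspondence} still hold:} The claims about quit profiles and broken profiles are unaffected. Player $\pi_k$ never moves on the way to $[\pi_k,y]$, where he receives zero. So among profiles of the form $[\sigma,x]$, it could block only some $[\pi_k,x]$, which has the same payoffs. It therefore blocks none.

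For all other targets, the payoffs at the target are as before, and the earlier argument applies with two checks. A quit profile does not block $[\pi_k,x]$, since no one gains. A challenger still receives 1 whenever he is up. Finally, $[\rho_k,x]$ directly blocks $[\pi_k,x]$, since $\rho_k$ goes from 0 to 1 and $\pi_k$ from 0 to 2. No other direct move is affected, because $\pi_k$ is not an input of any gate.

\vspace{0.2cm}
\noindent\textbf{The game is settled:} Say that $\tau$ is \emph{decided} at $x$ if $[\tau,x]$ is accepted or rejected. By Lemma~\ref{lem:blocking}, quit profiles are accepted and broken profiles are rejected. Atoms and challengers are decided everywhere, and $[\alpha,x]$ is accepted exactly when $g_\alpha(x)\le0$. A NOR profile is rejected once one of the profiles in (a) is accepted, and it is accepted once all of them are rejected.

It follows that the gate of a formula is decided at $x$, according to the usual rules of logic, once its immediate subformulas are decided at the points on which it depends. In addition, a conjunction is rejected once one conjunct is rejected.

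Consider \eqref{eq:H}. Where $x_1=0$, the first conjunct is rejected, so $\eta$ is decided. Suppose that $\eta$ is decided wherever $x_1>1/k$, and take a point with $x_1>1/(k+1)$. For each value of $x_2$, there are two possibilities. If the equation fails, the conjunction containing it is rejected. If it holds, then $x_2>1/k$, and $x_1=x_2\wedge\eta$ is decided for every new value of $x_1$. Hence $\eta$ is decided at the point. By induction, $\eta$ is decided everywhere. Every cycle of the circuit passes through $\eta$, so all gates are decided everywhere.

\vspace{0.2cm}
\noindent\textbf{Efficiency:} By Lemmas~\ref{lem:settled} and~\ref{lem:correspondence}, the solution is $F_V$ for the unique valuation $V$. Suppose that $\varphi$ is true, so that $[\pi_1,x]\in F_V$. A profile that is at least as good for everyone gives the guards 1, so it is not broken. It also gives player $\pi_2$ at least 3, so it is some $[\pi_1,y]$ and has the same payoffs. Thus $[\pi_1,x]$ is Pareto efficient.

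Suppose that $\varphi$ is false, and let $s\in F_V$. Then $s$ selects neither $\pi_1$ nor $\pi_2$, and it gives every player at most 2. For at least one $k$, it selects neither $\rho_k$ nor $\rho'_k$, and so it gives zero to both $\pi_k$ and $\rho_k$. Then $[\pi_k,x]$ Pareto dominates $s$. \qed

\subsection{Proof of Theorem~\ref{thm:players}(i)}
\label{app:two}

In this subsection and the next, `blocks' means `farsightedly blocks.' Subtract constants so that both maximin values are zero. Call a strategy \emph{safe} if it guarantees its player at least zero. By the minimax theorem, each player has a safe strategy and a \emph{punishment}, that is, a strategy that holds the opponent to at most zero.

\vspace{0.2cm}
\noindent\textbf{Case 1: some profile gives both players a positive payoff.} By compactness, some Pareto efficient profile $t$ does so. The set $F=\{s:u(s)=u(t)\}$ is internally stable. At any $s\notin F$, some player, say player 1, receives less than at $t$. He switches to a punishment. Player 2 then has at most zero, and she switches to a punishment. Both now have at most zero, and they move together to $t$. So $t$ blocks $s$.

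\vspace{0.2cm}
From now on, assume that no profile gives both players a positive payoff. For $\{i,j\}=\{1,2\}$, let
\[
P_i=\{s:u_i(s)>0,\ u_j(s)=0\},\qquad P_i'=\{s\in P_i:s_i\text{ is safe}\}.
\]
For $t\in P_2$ and $c=u_2(t)$, I claim the following. The symmetric claims hold for $P_1$.
\begin{enumerate}
\item[(B1)] If $s_1$ is safe and $t$ blocks $s$, then $t_1=s_1$.
\item[(B2)] If $s_1$ is not safe, and $u_1(s)<0$ or $u_2(s)<c$, then $t$ blocks $s$.
\end{enumerate}
Claim (B1) holds because player 1 never moves. For (B2), if $u_1(s)\ge0$, then player 2 can move so as to make $u_1$ negative. So we may assume that $u_1(s)<0$. If also $u_2(s)<c$, both players move to $t$.

Otherwise, consider the segment from $s_1$ to a punishment, with $s_2$ fixed. Both payoffs are affine on it, and $u_2$ falls from at least $c$ to at most zero. Where $u_2=c/4$, we have $u_1\le0$ by the standing assumption. So $u_1<0$ at the earlier point where $u_2=c/2$. Player 1 moves to that point, and then both move to $t$. This proves (B2).

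Up to symmetry, three cases remain.

\vspace{0.2cm}
\noindent\textbf{Case 2: $P_1=P_2=\emptyset$.} The set $F=\{s:u(s)=(0,0)\}$ is internally stable and contains every profile with non-negative payoffs. From $s\notin F$, a player with a negative payoff switches to a safe strategy. The other does the same if her payoff is then negative. The chain ends in $F$.

\vspace{0.2cm}
\noindent\textbf{Case 3: $P_2\ne\emptyset$ and $P_1'=\emptyset$.} Let $c=\max\{u_2(s):u_1(s)\ge0\}$, which is positive. Let $T\subseteq P_2$ be the set of maximizers. Let $E$ be the set of profiles in which $s_1$ is safe and $s_2$ is a best response to $s_1$, and put $F=T\cup E$. Both payoffs are non-negative on $E$, so $u_1=0$ there, as $P_1'=\emptyset$. Thus $u_1=0$ and $u_2\le c$ on $F$.

No member of $F$ blocks a member of $T$, since no one gains. On a chain from a member of $E$ to a member of $F$, player 1 never moves, so player 2 cannot gain either. Hence $F$ is internally stable. Now let $s\notin F$. If $s_1$ is safe, player 2 gains by moving to a best response, which leads into $E$. If $s_1$ is not safe, then $s\notin T$ implies $u_1(s)<0$ or $u_2(s)<c$, and (B2) applies.

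\vspace{0.2cm}
\noindent\textbf{Case 4: $P_1'\ne\emptyset$ and $P_2'\ne\emptyset$.} First, no $s\in P_2$ has $s_1$ safe. Otherwise take $s'\in P_1'$, and let each player $i$ use $(1-\varepsilon)s_i+\varepsilon s'_i$. Since $s_1$ and $s_1'$ are safe, player 1 receives at least $\varepsilon^2u_1(s')>0$. For small $\varepsilon$, player 2's payoff is positive too, a contradiction. Symmetrically, no $s\in P_1$ has $s_2$ safe.

Let $T_i$ be the set of maximizers of $u_i$ on $P_i'$, and let $c_i>0$ be the maximum. It is attained, since it is also the maximum of $u_i$ on the compact set where $s_i$ is safe and $u_j\ge0$. Let $Z$ be the set of profiles in which both strategies are safe. By the previous paragraph, payoffs on $Z$ are $(0,0)$. Put $F=T_1\cup T_2\cup Z$.

A member of $Z$ blocks no member of $F$, since no one gains. A member of $T_2$ blocks no member of $T_2$ for the same reason. By (B1), it blocks no member of $T_1\cup Z$, because its first component is not safe. The argument for $T_1$ is symmetric, so $F$ is internally stable.

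Let $s\notin F$. Some component of $s$, say $s_1$, is not safe. If no member of $T_2$ blocks $s$, then (B2) gives $u_1(s)\ge0$ and $u_2(s)\ge c_2$, so $s\in P_2$. Then $s_2$ is not safe, or $s$ would be in $T_2$. Since $u_1(s)=0<c_1$, the symmetric form of (B2) shows that the members of $T_1$ block $s$. \qed

\subsection{Proof of Theorem~\ref{thm:players}(iii)}
\label{app:four}

The proof has three steps. I reduce the sentence to a system of conditions on subsets of $[0,1]$, the system to a directed graph, and the graph to a game.

\subsubsection*{Step 1: Linear systems}

A \emph{linear system} has finitely many unknown subsets of $[0,1]$. Each unknown $U$ has one equation
\begin{equation}
\label{eq:linear}
U=\{z_0:(z_0,\dots,z_k)\in K,\ z_1\in U_1,\dots,z_k\in U_k\}.
\end{equation}
Here $k\ge0$, $K\subseteq[0,1]^{k+1}$ is a non-empty rational polytope, and $U_1,\dots,U_k$ are unknowns, possibly repeated or equal to $U$. In addition, certain \emph{listed} pairs of unknowns must be complementary in $[0,1]$.

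The equation $U=U$ leaves an unknown free. Intersections and rational affine images within $[0,1]$ have the form \eqref{eq:linear}. A free unknown in a listed pair gives a complement, and hence unions are available too. Two sets can be required to be equal by making both complementary to a third.

\begin{lemma}
\label{lem:linear}
From a $\Sigma^2_1$ sentence $\varphi$ one can compute a linear system that is solvable if and only if $\varphi$ is true.
\end{lemma}

\begin{proof}
Order $\{0,1\}^{\mathbb N}$ lexicographically. Remove the least point, the greatest point, and the points with an immediate successor. The remainder is first-order definable, and binary expansion shows that it has the order type of $\mathbb R$. Introduce relation symbols for addition, multiplication, and $H$. Require that the first two make the remainder an ordered field, and that $H$ obeys the recursion \eqref{eq:H} on its unit interval. Such a field is Dedekind complete and hence isomorphic to $\mathbb R$. So $\varphi$ is equivalent to a sentence $\exists R_1\dots\exists R_m\,\psi$ about $\{0,1\}^{\mathbb N}$ in which $\psi$ uses only $\le$ and relation symbols. Let $n\ge1$ bound its number of variables and its arities.

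Put $b=2^{n+1}$ and define
\[
D=\Bigl\{\sum_{k\ge1}\epsilon_kb^{-k}:\epsilon_k\in\{0,1\}\Bigr\},\qquad
\langle x_1,\dots,x_l\rangle=\sum_{j=1}^{l}2^{j-1}x_j\quad(l\le n+1).
\]
The set $D$ has the order type of $\{0,1\}^{\mathbb N}$, so $\psi$ may be read in $D$. For $x\in D^l$, the number $\langle x\rangle$ has a base-$b$ expansion whose $k$th digit, written in binary, lists the $k$th digits of $x_1,\dots,x_l$. For $l\le n$, the digit $b-1$ does not occur, so $\langle\cdot\rangle$ is injective on $D^l$. For $l=n+1$, it maps $D^l$ onto $[0,1]$.

Impose on a free unknown $U$ the conditions
\[
U=\tfrac1bU\cup\tfrac1b(1+U),\qquad \{\langle x\rangle:x\in U^{n+1}\}\cap[0,1]=[0,1].
\]
The set $D$ satisfies both, and I claim that no other set does. Iterating the first condition gives $U\subseteq D$. Let $d\in D$, and let $e\in D$ have alternating digits. The digits of $\langle d,e,0,\dots,0\rangle$ are not eventually constant, so its base-$b$ expansion is unique. It therefore has only one preimage in $D^{n+1}$, and the second condition gives $d\in U$. So $D$ is available as an unknown.

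For each relation symbol $R$, take a free unknown $U_R$, and let $R(x)$ mean $\langle x\rangle\in U_R$. By injectivity, every relation on $D$ arises in this way. For each subformula $\theta$, define
\[
U_\theta=\{\langle x\rangle:x\in D^n,\ \theta(x)\}
\]
as follows. For an atomic formula or a quantifier, use \eqref{eq:linear} with $z_0=\langle z_1,\dots,z_n\rangle$, $z_1,\dots,z_n\in D$, and these further conditions.
\begin{itemize}
\item For $x_i\le x_j$: $z_i\le z_j$.
\item For $R(x_{j_1},\dots,x_{j_l})$: $z_{n+1}=\langle z_{j_1},\dots,z_{j_l}\rangle$ and $z_{n+1}\in U_R$.
\item For $\exists x_j\,\theta$: $z_{n+1}\in D$, $z_{n+2}=z_0+2^{j-1}(z_{n+1}-z_j)$, and $z_{n+2}\in U_\theta$.
\end{itemize}
For connectives, use intersection, union, and complement relative to $\{\langle x\rangle:x\in D^n\}$. Injectivity makes all these definitions correct. Finally, require $U_\psi=\{\langle x\rangle:x\in D^n\}$.
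\end{proof}

\subsubsection*{Step 2: A directed graph}

Fix a linear system. I define finitely many \emph{labels}, each owned by player 1 or player 2 and each carrying a polytope. A \emph{node} is a label together with a probability distribution on the vertices of its polytope. Its \emph{coordinates} are those of the mean of this distribution. If the polytope is $[0,1]$, I identify the node with its label and its single coordinate $r$.

There are also finitely many \emph{arcs}. Each leads from a label of one player to a label of the other and equates one coordinate on each side. An \emph{edge} consists of an arc, a tail node, and a head node that satisfy the arc's equation. The labels and arcs are as follows.
\begin{enumerate}
\item For each unknown $U$ with equation \eqref{eq:linear}, player 2 has a label $U$ with polytope $[0,1]$, and player 1 has a label $\widehat U$ with polytope $K$. For $j=1,\dots,k$, there is an arc $U_j\to\widehat U$ with equation $r=z_j$. There is an arc $\widehat U\to U$ with equation $z_0=r$.
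\item For each listed pair $U,U'$, each player has one \emph{required} label with polytope $[0,1]$. Player 2's receives arcs from $\widehat U$ and $\widehat{U'}$, with equation $z_0=r$. Player 1's receives arcs from $U$ and $U'$, equating the two coordinates.
\item Each player $i$ has a label $f_i$ with polytope $[0,1]$. The other player has a label $o_i$ with polytope $\{1\}$. There is an arc $o_i\to f_i$, equating the two coordinates.
\end{enumerate}
No arc leaves a required label. A \emph{kernel} marks each node \emph{on} or \emph{off} so that a node is on exactly when no edge leads to it from a node that is on. In any kernel, the node of $o_i$ is on, and $(f_i,r)$ is on exactly when $r<1$.

Given a kernel, put $U=\{r:(U,r)\text{ is off}\}$. A node of $\widehat U$ with coordinates $z$ is on exactly when $z_j\in U_j$ for all $j\ge1$. The kernel condition at the label $U$ is then equation \eqref{eq:linear}. Conversely, sets satisfying all the equations determine a kernel in this way.

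For a listed pair, player 2's required node $r$ is off exactly when $r\in U\cup U'$. Player 1's is off exactly when $r\notin U\cap U'$. Therefore \emph{the system is solvable if and only if some kernel has all required nodes off}.

Call the arcs and edges defined so far \emph{ordinary}, and give them \emph{weight} 2. Now add a \emph{light} arc, with no equation, from $f_i$ to each required label of the other player. So there is a light edge from every node $(f_i,r)$ to every node of such a label. Give it weight $1+r$. The word kernel continues to refer to ordinary edges only.

\subsubsection*{Step 3: The game}

Player $i\in\{1,2\}$ either stays \emph{idle} or chooses one of his labels and a vertex of its polytope. His nodes are thus particular mixed strategies. Players 3 and 4 are guards. Each either quits or names an arc.

For an ordinary arc $e$, let $g_e\in[-1,1]$ be the difference between the two sides of its equation. For a light arc, let $g_e=0$. Payoffs at pure profiles are as follows.
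\begin{itemize}
\item A guard who quits receives 1.
\item Suppose that both guards name $e$, and players 1 and 2 choose the labels that $e$ joins. Then $u_3=1+g_e$, $u_4=1-g_e$, and the owner of the tail receives the weight, all evaluated at the chosen vertices.
\item All other payoffs are zero.
\end{itemize}

At a pure profile, $u_3+u_4\le2$, with equality only if both guards quit or the second item applies. Supports are product sets, and $g_e$ and the weights are affine in the coordinates. So a mixed profile with $u_3\ge1$ and $u_4\ge1$ is of one of two kinds. It may be a \emph{quit profile}, in which both guards quit for sure, with payoffs $(0,0,1,1)$. Or both guards name one arc for sure, and players 1 and 2 play nodes that satisfy its equation. I identify such a profile with the corresponding edge. It pays 1 to each guard, the weight to the owner of the tail, and zero to the owner of the head.

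No profile $t$ blocks a quit profile. Indeed, some guard receives at most 1 at $t$, so he never moves and quits at $t$. The other guard then also receives at most 1 at $t$ and never moves. So $t$ is a quit profile, and no one gains.

A profile at which some guard receives less than 1 is blocked by a quit profile. That guard quits. The other then receives less than 1 unless she already quits for sure, and in that event she quits too. Finally, no quit profile blocks an edge, since no one gains. The game therefore has a farsighted stable set if and only if there is a set $G$ of edges such that
\begin{equation}
\label{eq:edges}
\text{an edge belongs to } G\iff\text{no member of } G\text{ blocks it.}
\end{equation}

Let $s$ and $t$ be edges, and let $i$ own the tail of $t$ and $j$ its head. If $t$ blocks $s$, then $j$ never moves, and the first move is made by $i$ alone. So $s_j=t_j$ and $u_i(t)>u_i(s)$. These two conditions also suffice: player $i$ becomes idle, which makes all payoffs zero, and then $\{i,3,4\}$ moves to $t$. The node $s_j$ is either the tail or the head of $s$. Hence $t$ blocks $s$ exactly when
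\begin{itemize}
\item the head of $t$ is the tail of $s$, or
\item $t$ and $s$ have the same head, and $t$ has the greater weight.
\end{itemize}

Suppose that some kernel has all required nodes off. Let $G$ consist of the ordinary edges whose tails are on. Their heads are off and their weights are equal, so none blocks another. An edge whose tail is off is blocked by a member of $G$ leading to that tail. Any other edge outside $G$ is light, with tail $(f_i,r)$ and $r<1$. Its head is required and hence off, so a member of $G$ has the same head and weight $2>1+r$. Thus $G$ satisfies \eqref{eq:edges}.

Conversely, suppose that $G$ satisfies \eqref{eq:edges}. Mark a node on if it is not the head of an ordinary edge in $G$. The tail of an edge is never the head of a light edge, and no weight exceeds 2. So an ordinary edge is in $G$ exactly when its tail is on, and the marking is a kernel.

Suppose that some required node is on. Let $W$ be the set of $r$ such that the light edge from $(f_i,r)$ to this node is in $G$. The node $(f_i,1)$ is off, so $1\notin W$. For $r<1$, no edge leads to $(f_i,r)$, and no ordinary edge of $G$ leads to the required node. So $r\in W$ exactly when no greater number is in $W$. This is the impossible condition \eqref{eq:ladder}. Hence all required nodes are off.

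The game thus has a farsighted stable set if and only if the linear system is solvable. Lemma~\ref{lem:linear} completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:refs}--\ref{cor:describe}}
\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:refs}]
A rational expectations farsighted stable set is a weak solution: (E) gives external stability, and (I) with $t\in F$ gives internal stability. So there is none if $\varphi$ is false.

If $\varphi$ is true, take a strong solution $F_V$. Send each non-member into $F_V$ by one of the direct moves in Lemma~\ref{lem:blocking}. Condition (E) holds. A violation of (I) would make one member of $F_V$ farsightedly block another.

For (M), the guards receive their maximal payoff when they quit, and so does a NOR gate $\sigma$ when it moves to one of its inputs. The only other moving coalition is $\{\alpha,\alpha^*\}$. From $[\alpha,x]$ or $[\alpha^*,x]$, it can reach only these two profiles and broken ones. The first two have the same final profile. The broken ones end at a quit profile, where $\alpha$ receives zero.
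\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:roth}]
The solution is strong, so it equals its image under $\mathcal U$ and is a subsolution. Let $F$ be any subsolution. I show by induction on stages that accepted profiles lie in $F$ and rejected profiles lie outside $\mathcal U(F)$. If all blockers of $s$ lie outside $\mathcal U(F)$, then $s\in\mathcal U(\mathcal U(F))=F$. If $s$ has a direct blocker in $F$, then $s\notin\mathcal U(F)$. Since $F\subseteq\mathcal U(F)$ and the game is settled, $F$ is the solution. The second claim follows from Corollary~\ref{cor:independence}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:describe}]
The statement that a given Turing machine halts is a projective sentence, so the first claim follows from Theorem~\ref{thm:players}(iii).

For the second, note that $x-y$ is rational exactly when $x=y$ or $(x-y)h=\pm h'$ for some $h,h'\in H$. So there is a $\Sigma^2_1$ sentence $\varphi$ stating that some $R\subseteq[0,1]$ meets every coset of $\mathbb Q$ in exactly one point. It is true by the axiom of choice, and so $\Gamma_\varphi$ has a strong solution. If a weak solution $F_V$ were Borel, its section $V_{\gamma_R}$ would be Borel. The projection $R$ would then be analytic and hence Lebesgue measurable, contrary to Vitali's theorem.
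\end{proof}

\end{document}
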